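# On the Price of Reward Binarisation for Bayesian Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding each reward at random to 0 or 1 preserves its mean, but destroys evidence that a Bayesian agent may need. We determine how much has to be given back. Take any $N$ history-based environments whose dynamics do not depend on past rewards. We show that $\tilde O(N/\varepsilon)$ extra bits, over the agent's entire life, make the Bayes-optimal binary agent $\varepsilon$-Bayes-optimal for the original problem. The bound is independent of the horizon, needs no ergodicity, and is optimal up to logarithmic factors. It follows from a stronger result: from this many bits an agent can generate, online, substitute rewards on which *every* learning algorithm behaves as it would on the true rewards, up to total variation $\varepsilon$. For $d$-dimensional exponential families of rewards, $\tilde O(d^2/\varepsilon)$ bits suffice, with polylogarithmic dependence on the horizon.

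**Keywords:** reward binarisation, Bayes, general reinforcement learning, sufficiency, communication, emulation

## 1. Introduction

A reward tells an agent what to maximise, and it is also evidence about the environment. Catt, Hutter and Veness [CHV22] showed that one bit is enough for the first purpose. If the environment is known and its dynamics ignore past rewards, then binary rewards can preserve its values and optimal policies. They also gave dominance results for binarised Bayesian mixtures, and asked whether near-optimality transfers from the binarised problem to the original, as it does for action binarisation [MH21].

This paper answers that question for Bayesian agents. The difficulty is that a mixture depends on past rewards even when none of its members does. Rounding therefore changes what the agent can learn, and in an environment with irreversible actions the agent may be unable to gather the lost evidence later. Spelling out every reward bit by bit avoids the problem, but pays for extra bits at every step forever.

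We study a scheme between these two. Every reward is rounded to one bit, and the binariser occasionally attaches a short *note*. For $N$ environments and loss $\varepsilon$, the worst-case number of bits needed in all notes together is $\tilde\Theta(N/\varepsilon)$, however long the agent lives. Table 1 compares the schemes.

| Binarisation type | Extra bits | Worst-case loss in Bayes value |
|---|---|---|
| Single bit | none | a positive constant, even for $N=2$ (Theorem 3) |
| Multi-bit | $\lceil\log_2\lvert\mathcal R\rvert\rceil-1$ per step | $0$ |
| Annotated | $\tilde\Theta(N/\varepsilon)$ in total | $\varepsilon$ (Theorems 3 and 8) |

Table 1: The price of reward binarisation

Quantised rewards have mostly been studied in bandits. One bit per pull suffices for upper confidence bound policies [VSS20], and a few bits suffice when rewards have a large range [HYF22]. Linear bandits can be learned from $O(d)$ bits per round [MHP22], and often from one bit per batch [LMJS26]. Those results preserve regret in stateless problems, and their communication grows with the horizon. Ours preserves the law of the whole interaction, for every policy.

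The closest results in statistics concern approximate sufficiency [Bla53, LC64]. Hayashi and Tan [HT18] compress $n$ independent samples from a regular $d$-parameter family to $\frac d2\log n+O(1)$ bits, but their decoder acts only after all the data have been seen. Ours must answer at every step, and its answers determine which data are collected next. Fellouris and Moustakides [FM11] use event-triggered messages online, for the particular task of testing two hypotheses.

Our construction borrows four ideas. Resampling given a sufficient statistic is classical. A single initial perturbation makes updates rare in Follow the Lazy Leader [KV05]. Stored samples are used to simulate a policy under delay in [GMP10]. Passing off a few artificial samples as real ones is the subject of sample amplification [AGH+24]. The new ingredients are an exact way to transfer a sufficient statistic that seldom communicates (Lemma 11), and an entropy argument that bounds its lifetime cost (Proposition 13).

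## 2. Background

**Setup.** We work in general reinforcement learning [Hut05]. The sets $\mathcal A$, $\mathcal O$ and $\{0,1\}\subseteq\mathcal R\subset[0,1]$ of actions, observations and rewards are finite. A history is $h_{1:t}=a_1o_1r_1\dots a_to_tr_t$, and its *context* is $x_t=a_1o_1\dots a_to_t$. Policies may be randomised and may depend on the whole history. All environments are proper measures.

**The Class $\mathcal M^*$.** Following [CHV22], $\mathcal M^*$ is the class of environments that do not depend on past rewards, so that
$$\mu(o_tr_t\mid h_{<t}a_t)=\mu(o_t\mid x_{t-1}a_t)\,\mu(r_t\mid x_t).$$
We call the second factor the *reward kernel* and write $\mu_t:=\mu(\cdot\mid x_t)$. The class contains all MDPs and $k$-order MDPs. It also allows unbounded memory and traps.

**Value Functions.** A discount is a sequence $\gamma(t)\ge0$ with $\sum_t\gamma(t)\le1$. The value of a policy is $V^\pi_\mu:=\mathbb E^\pi_\mu\sum_t\gamma(t)r_t$.

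**Bayesian Reinforcement Learning.** A prior $w$ on a class $\mathcal M$ gives the mixture $\xi=\sum_\mu w(\mu)\mu$, with $V_\xi^\pi=\sum_\mu w(\mu)V_\mu^\pi$. The *loss* of $\pi$ is $V^*_\xi-V^\pi_\xi$, where $V^*_\xi=\max_\pi V^\pi_\xi$.

**Divergences.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^1$ norm, so total variation is $\frac12\|P-Q\|$. Put $D(f,p):=\sum_y(\sqrt{f(y)}-\sqrt{p(y)})^2$. We use the following standard facts.

- $D\le\mathrm{KL}$, and $\|P-Q\|^2\le2\,\mathrm{KL}(P\|Q)$ (Pinsker's inequality).
- Consequently, translating $\mathcal N(0,\sigma^2I)$ by $e$ changes its density by at most $|e|/\sigma$ in $L^1$.
- A density on $\mathbb R^d$ whose covariance has trace $v$ has differential entropy $\mathsf h\le\frac d2\ln(2\pi\mathrm e\,v/d)$.

Throughout, $0<\varepsilon\le\frac12$ and $O(\cdot)$ hides only absolute constants.

## 3. Binary Reward (Annotated) Formulation

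**Definition 1 (Annotated binarisation)** *An annotator maps the history $h_{1:t}$ to a binary string $c_t$. It may use a random seed, which is independent of the environment and shared with the agent. A nonempty $c_t$ is a note. Given an action $a_t$, the binarised environment $\overline\mu$ draws $o_tr_t$ from $\mu$ and returns the observation $(o_t,c_t)$ and the reward $b_t\sim\mathrm{Bernoulli}(r_t)$. We put $\overline\xi:=\sum_\mu w(\mu)\overline\mu$.*

An annotator may know the class, but not the true environment. With no notes and $\mu\in\mathcal M^*$, this is the single-bit binarisation of [CHV22, Definition 1]. The agent sees the step at which a note arrives, and neither our upper nor our lower bound charges for this. Over $T$ steps, time stamps would add $\lceil\log_2T\rceil$ bits per note.

**Lemma 2** *For every policy $\beta$ of the binarised problem there is a policy $\pi$ of the original problem with $V^\beta_{\overline\mu}=V^\pi_\mu$ for all $\mu$.*

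**Proof** Let $\pi$ do the annotating and rounding itself and follow $\beta$. Then $\mathbb E\,b_t=\mathbb E\,r_t$. ■

We identify $\beta$ with this $\pi$. Its loss in the original problem is then $V^*_\xi-V^\beta_{\overline\xi}$.

## 4. Value Function Results

### 4.1 Impossibility with few notes

Both results in this subsection allow notes of any length. They also hold if the annotator chooses the bits $b_t$ freely, with value measured by the true rewards. In particular, they apply to every single-bit binarisation, including those with memory.

**Theorem 3** *Let $N\ge2$ and $\varepsilon\le2^{-24}$. There are $N$ environments in $\mathcal M^*$ with $\mathcal R=\{0,\frac12,1\}$ and $|\mathcal O|=1$, and a geometric discount, such that under the uniform prior every annotator and policy with loss at most $\varepsilon$ use at least $2^{-29}N/\varepsilon$ notes in expectation.*

**Proof** Put $n=\lfloor2^{-24}/\varepsilon\rfloor$, $T=Nn$ and $\alpha=1/(10\sqrt n)$. Take $\gamma(t)=(1-\gamma)\gamma^{t-1}$ with $\gamma^T=\frac12$. Divide the first $T$ steps into $N$ blocks of length $n$, and let $i(t)$ be the block containing $t$.

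In $\mu_j$ the rewards $r_1,\dots,r_T$ are independent and ignore the actions. They are uniform outside block $j$. Inside it, $r$ has probability $(1+\alpha(2r-1))/3$.

Let $X_t^-$ and $X_t$ be $N$ times the posterior probability of $\mu_{i(t)}$ before and after $r_t$, and put $\hat X_t=\min(X_t,2)$. Let $\mathcal A\subset[0,2]$ be the finite set of possible values of the $\hat X_t$. From step $T+1$ on, the rewards in $\mu_j$ are Bernoulli with mean $(F_j+4)/8$, where
$$F_j=\frac2n\sum_{t:\,i(t)=j}a_{t+1}-\frac1T\sum_{t\le T}a_{t+1}^2\in[-4,4].$$
Under the mixture, $\mathbb EF_j=\frac1T\sum_t\mathbb E[X_t^2-(a_{t+1}-X_t)^2]$. Comparing with the policy $a_{t+1}=\hat X_t$ shows that loss at most $\varepsilon$ implies
$$\sum_{t\le T}\mathbb E(a_{t+1}-\hat X_t)^2\le16\varepsilon T.\tag{1}$$

Call step $t$ *good* if $X_t^-\in[\frac12,\frac32]$. On $r_{1:T}$, each $\mu_j$ has KL divergence at most $2n\alpha^2/3$ from the uniform law. Since $X_t^-$ is the density of $\mu_{i(t)}$ with respect to $\xi$ on $r_{<t}$, Pinsker's inequality gives
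$$\mathbb E|X_t^--1|\le2\sqrt{4n\alpha^2/3}<\tfrac14.$$
So each step is good with probability at least $\frac12$. At a good step the possible values of $X_t$ are
$$\frac{X_t^-(1+\alpha s)}{1+\alpha sX_t^-/N},\qquad s\in\{-1,0,1\}.$$
These are below $2$, and differentiating in $s$ shows that they are at least $\alpha/10$ apart.

Condition on $r_{<t}$ and on all the randomness of the annotator, the rounding and the policy. Each value of $r_t$ still has probability at least $\frac14$. Either some value triggers a note, or two values give the same bit and hence the same action $a_{t+1}$. In the second case, at a good step, one of the two has $|a_{t+1}-\hat X_t|\ge\alpha/20$. Therefore
$$\Pr(\text{note at }t)+40000\,n\,\mathbb E(a_{t+1}-\hat X_t)^2\ge\tfrac18.$$
Summing over $t$ and using (1), the expected number of notes is at least $T/8-640000\,n\varepsilon T\ge T/16\ge2^{-29}N/\varepsilon$. ■

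Outside $\mathcal M^*$, no horizon-independent bound is possible.

**Proposition 4** *There is a single finite POMDP in which, under $\gamma(t)=(1-\gamma)\gamma^{t-1}$, any scheme with $k$ notes in expectation has loss at least $\frac{\gamma}{3(1+\gamma)}-(1-\gamma)k$.*

**Proof** Let $\mathcal A=\mathcal R=\{0,\frac12,1\}$ and $|\mathcal O|=1$. At odd steps the reward is uniform. At even steps it is 1 if the action equals the previous reward, and 0 otherwise. As above, for odd $t$ the probability of a note at $t$ and the probability of a mistake at $t+1$ sum to at least $\frac13$. Multiply by $\gamma(t+1)$ and sum. ■

Thus the inclusion of POMDPs in $\mathcal M^*$ [CHV22, Proposition 9] needs a proviso, for example that rewards reveal nothing further about the hidden state.

### 4.2 Possibility of emulation

**Definition 5 (Emulator)** *An emulator is an annotator together with a rule that computes a substitute reward $y_t\in\mathcal R$ from the seed, $x_t$ and $c_{1:t}$. A policy $\pi$ is run on it by giving $\pi$ the reward $y_t$ in place of $r_t$. The emulator is $\varepsilon$-accurate for $\mathcal M$ up to time $T\le\infty$ if, for every $\mu\in\mathcal M$ and every $\pi$, the law of the emulated history $(a_to_ty_t)_{t\le T}$ is within total variation $\varepsilon$ of the law of $h_{1:T}$ when $\pi$ interacts with $\mu$ directly.*

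We can now state the main result.

**Theorem 6** *Suppose the environments in $\mathcal M\subseteq\mathcal M^*$ have at most $N\ge2$ distinct reward kernels. There is an emulator that is $\varepsilon$-accurate for $\mathcal M$ up to time $\infty$ and whose notes have $O(\ln(N|\mathcal R|/\varepsilon))$ bits each. For every $\mu\in\mathcal M$ and every policy run on it, the expected total number of notes is*
$$O\!\left(\frac N\varepsilon\,\ln N\,\ln\frac N\varepsilon\right).$$

Proof idea: The agent keeps a noisy store of log-likelihoods. If the log-likelihood vector of the true reward were added to the store, then by sufficiency the agent could withdraw a reward with exactly the true law, without knowing that law. Instead the agent adds the vector of a guessed reward, and the annotator keeps the difference in a second store. An occasional note restores the exact joint law of the two stores.

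The probability of a note is controlled by the entropy a store would gain if the reward were left in it. On a random fraction $\eta$ of steps we do leave it there, and give the policy a guess. The expected number of notes is then about $1/\eta$ times the total entropy gained, and this entropy is $\tilde O(N)$. The guesses change the law of the history by $O(\eta\ln N)$. The proof is in Appendix A.

**Corollary 7** *For every discount and every $\mu\in\mathcal M$, a policy $\pi$ run on this emulator has value within $\varepsilon$ of $V^\pi_\mu$.*

**Proof** In both runs the value is the expectation of $\sum_t\gamma(t)\sum_rr\,\mu(r\mid x_t)\in[0,1]$, which is a function of the contexts. ■

## 5. The case of Bayesian RL

The emulator depends on neither a prior nor a discount. Once these are given, we can remove the seed and bound the number of bits on every history.

**Theorem 8** *Take any $N\ge2$ environments in $\mathcal M^*$, any prior and any discount. There is a deterministic annotator that writes at most*
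$$O\!\left(\frac N\varepsilon\ln^4\frac{N|\mathcal R|}\varepsilon\right)$$
*bits in total on every history, and for which $V^*_{\overline\xi}\ge V^*_\xi-\varepsilon$. Hence every $\varepsilon'$-optimal policy for $\overline\xi$ is $(\varepsilon+\varepsilon')$-optimal for $\xi$.*

**Proof** For a context $x$ and a prior $w$, consider the problem that starts after $x$ with belief $w$. Its environments are again in $\mathcal M^*$. A *$k$-bit pair* is a deterministic annotator that never writes more than $k$ bits, together with a policy. Let $\ell(k)$ be the supremum over $(x,w)$ of the infimum of the loss of $k$-bit pairs.

Let $B$ and $L$ be the bounds of Theorem 6 on the expected number of notes and on their length. Fix an $\varepsilon$-net of the priors in $L^1$ with at most $(3/\varepsilon)^N$ points, and put $k_0=\lceil2B\rceil L+\lceil N\log_2(3/\varepsilon)\rceil$. We claim that
$$\ell(k+k_0)\le2\varepsilon+\tfrac12\ell(k).\tag{2}$$

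Run the optimal policy for $(x,w)$ on the emulator. By Corollary 7 this has loss at most $\varepsilon$. If note number $\lceil2B\rceil$ is reached, let $x'$ be the context and $w'$ the posterior given the true history. Append the name of the net point $\tilde w$ nearest to $w'$, taking any net point if the history has probability zero. Then switch to a $k$-bit pair whose loss for $(x',\tilde w)$ is at most $\ell(k)+\varepsilon$.

Replacing $\tilde w$ by $w'$ changes every value by at most $\varepsilon/2$, so this pair has loss at most $\ell(k)+2\varepsilon$ for $(x',w')$. Without the switch, the continuation would have earned at most the optimal value for $(x',w')$. By Markov's inequality the switch happens with probability at most $\frac12$. The total loss is therefore at most $\varepsilon+\frac12(\ell(k)+2\varepsilon)$. Some fixed seed does at least as well as the average, which proves (2).

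Since $\ell(0)\le1$, iterating (2) gives $\ell(\lceil\log_2(1/\varepsilon)\rceil k_0)\le5\varepsilon$. Replace $\varepsilon$ by $\varepsilon/5$ and apply Lemma 2. ■

Theorem 3 shows that this bound is optimal up to logarithmic factors. For a countable class, apply Theorem 8 to $N$ environments that carry prior mass at least $1-\varepsilon$. The loss is then at most $2\varepsilon$. So even a mixture over all computable environments in $\mathcal M^*$ needs only a finite number of extra bits, and this number does not depend on the discount.

## 6. Binary Reward (Parametric classes)

For structured classes, the number of environments can be replaced by a dimension.

**Theorem 9** *Let $T<\infty$ and $b\ge1$. Suppose every environment in $\mathcal M\subseteq\mathcal M^*$ has a reward kernel of the form*
$$\mu(r\mid x)\propto q(r\mid x)\exp\langle\theta,\phi(x,r)\rangle,\qquad\theta\in\mathbb R^d,\quad|\theta|\le b,$$
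*where the kernel $q$ and the features $\phi$ are known and $|\phi|\le1$. There is an emulator that is $\varepsilon$-accurate for $\mathcal M$ up to time $T$. It uses $O\big(\frac{d^2}\varepsilon\ln^2\frac{bT}\varepsilon\big)$ notes in expectation, each of $O\big(\ln\frac{dbT|\mathcal R|}\varepsilon\big)$ bits.*

Proof idea: The stores hold sums of features in place of log-likelihoods. See Appendix A.6.

This covers MDPs and $k$-order MDPs with arbitrary unknown transitions and reward laws. Suppose the reward law depends on the context only through one of $n$ known cells, such as $(o_{t-1},a_t,o_t)$. Let the annotator first replace each reward by a uniform one with probability $\varepsilon/T$, which costs $\varepsilon$ in total variation. The resulting kernels have the form above, with indicator features, $d=n|\mathcal R|$ and $b=\sqrt d\ln(T|\mathcal R|/\varepsilon)$. So every algorithm can be run for $T$ steps, to accuracy $2\varepsilon$, on $\tilde O(n^2|\mathcal R|^2/\varepsilon)$ bits about its rewards.

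## 7. Discussion and Future work

The emulator never reads the bits $b_t$. The two roles of reward therefore separate in $\mathcal M^*$: the rounded bit defines the objective, and finitely many notes carry the evidence. Since the guarantee is in total variation, any high-probability statement about an algorithm's actions and observations, such as a PAC bound or a safety property, transfers with $\varepsilon$ added to its failure probability.

Our results are information-theoretic. The stores are described by Gaussian mixtures whose size can grow exponentially, and we do not know an efficient implementation. The exact logarithmic factors in Theorem 6 and the optimal dependence on $d$ in Theorem 9 also remain open.

## 8. Conclusion

No single-bit binarisation preserves near-Bayes-optimality in general. For $N$ environments whose dynamics ignore past rewards, $\tilde\Theta(N/\varepsilon)$ further bits are necessary in the worst case, and sufficient, to restore it to within $\varepsilon$. Up to logarithmic factors, the same number of bits reproduces the behaviour of every learning agent for all time.

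## Appendix A.

### A.1 Moving mass on the integers

The first lemma corrects one distribution to another by a move that is rare and has a short description.

**Lemma 10** *Let $P,Q$ be distributions on $\mathbb Z$, and suppose $H:=P-Q$ satisfies $H(k)=J(k-1)-J(k)$ for a summable $J$. Let $\kappa\sim Q$, and let $\iota$ be independent and uniform on $\{0,\dots,n-1\}$. We can draw $\kappa'\sim P$ so that, with $j=\lfloor\kappa'/n\rfloor-\lfloor\kappa/n\rfloor$,*
$$\Pr(\kappa'\ne\kappa)=\tfrac12\|H\|,\qquad\mathbb E(|j|-1)_+\le\|J\|/n,$$
$$\Pr(\kappa'\ne\kappa\text{ and }\kappa'\not\equiv\iota\bmod n)\le(n-1)\sum_k|H(k)-H(k-1)|.$$

**Proof** Keep $\kappa$ with probability $\min(1,P(\kappa)/Q(\kappa))$. The rejected mass is $H_-$. Move it to $H_+$ by the monotone coupling, and call the destination $\kappa''$. The mass that crosses between $k$ and $k+1$ is $|\sum_{i\le k}H(i)|=|J(k)|$, so the expected distance moved is $\|J\|$.

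Divide $\mathbb Z$ into blocks on which $\lfloor k/n\rfloor$ is constant. Draw $\kappa'$ from $H_+$ conditioned on the block of $\kappa''$, coupling its residue maximally with $\iota$. The moved mass is still $H_+$, so $\kappa'\sim P$. Also $|j|\le1+|\kappa''-\kappa|/n$. This gives the first two claims.

The probability of a wrong residue is half the $L^1$ distance between $H_+$ and its block averages. It is zero if $n=1$. Otherwise it is at most $\frac n2\sum_k|H_+(k)-H_+(k-1)|$, which gives the third claim. ■

### A.2 Transferring a sufficient statistic

Fix $\delta>0$, a map $\phi:\mathcal R\to\mathbb R^d$, and distributions $p,q$ on $\mathcal R$ with the same support. For a density $g$ on $\mathbb R^d$, define
$$g^{[a]}:=g(\cdot-a),\qquad g\oplus q:=\sum_yq(y)\,g^{[\phi(y)]}.$$
The *tilts* by $\theta\in\mathbb R^d$ are the probability distributions $g^\theta(s)\propto g(s)\mathrm e^{\langle\theta,s\rangle}$ and $q^\theta(y)\propto q(y)\mathrm e^{\langle\theta,\phi(y)\rangle}$. Tilting commutes with convolution, and $(g\oplus q)^\theta=g^\theta\oplus q^\theta$.

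Let $g_0,g_1,g_2$ be finite mixtures of translates of $\mathcal N(0,\delta^2I)$. Their tilts $F_i:=g_i^\theta$ have the same form. Put $f:=q^\theta$ and
$$\Delta_i:=\mathsf h(F_i\oplus f)-\mathsf h(F_i),\qquad C:=\Delta_0+\Delta_1+\Delta_2+D(f,p),$$
$$\Lambda:=8C+3\sum_y(f(y)+p(y))|\phi(y)|^2.$$

**Lemma 11 (Transfer)** *Let $X\sim F_0$, $Z\sim F_1*F_2$, $U\sim f$, $V\sim p$ and $\omega\sim\mathrm{Uniform}[0,1)$ be independent, and let $\zeta>0$. There is a randomised procedure, not depending on $\theta$, that turns these variables into a pair $(S,Z')$ with the law of $(X+\phi(U),Z)$. Moreover:*

*(a) $S=X+\phi(V)$ unless a "correction" occurs, and a correction has probability at most $17C$.*

*(b) A correction comes with an integer $j$. Setting $j=0$ otherwise, $\mathbb E(|j|-1)_+\le\Lambda/\zeta$.*

*(c) Outside an event of probability at most $4\zeta\Lambda/\delta^2$, the corrected $S$ is a fixed function of $(X,V,\omega,U,j)$ that does not depend on $\theta$.*

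**Proof** Start from the proposal
$$\big(X+\phi(V),\ Z+\phi(U)-\phi(V)\big).$$
If $\phi(U)=\phi(V)$, output it, since it equals $(X+\phi(U),Z)$. Otherwise we correct it separately for each unordered pair $\{U,V\}$.

*One pair.* Fix $u>v$ with $e:=\phi(u)-\phi(v)\ne0$. Put $\alpha=f(u)p(v)$, $\beta=f(v)p(u)$ and $G=F_1*F_2$. Restricted to the event $\{U,V\}=\{u,v\}$, the proposal and the target have the sub-probability densities
$$Q=\alpha\,F_0^{[\phi(v)]}\otimes G^{[e]}+\beta\,F_0^{[\phi(u)]}\otimes G^{[-e]},$$
$$P=\alpha\,F_0^{[\phi(u)]}\otimes G+\beta\,F_0^{[\phi(v)]}\otimes G.$$
For a function $\Phi$ on $\mathbb R^{2d}$, let $\nabla\Phi(s,z):=\Phi(s-e,z+e)-\Phi(s,z)$. Then
$$P-Q=\nabla J,\qquad\text{where}\quad J:=F_0^{[\phi(v)]}\otimes(F_1*L),\quad L:=\alpha F_2^{[e]}-\beta F_2.\tag{3}$$

Partition $\mathbb R^{2d}$ into the orbits $\{(s+ke,z-ke):k\in\mathbb Z\}$, and label the points of each orbit by the integer $\lfloor\langle s,e\rangle/|e|^2\rfloor$. By (3), $P$ and $Q$ have the same sum on each orbit. On the orbit of the proposal, normalise them and apply Lemma 10 with $n=\lceil\zeta/|e|\rceil$ and $\iota=\lfloor n\omega\rfloor$. A correction is a change of label. The output has density $P$, and summing over all pairs gives the required law.

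Each of the four terms in $P$ and $Q$ equals its value at $\theta=0$ multiplied by $\mathrm e^{\langle\theta,s+z\rangle}$ and by one common normalising constant. Since $s+z$ is constant on an orbit, the normalised sequences do not depend on $\theta$. Hence neither does the procedure.

*Bounds for one pair.* Let $\lambda_i(u,v):=\|F_i^{[\phi(u)]}-F_i^{[\phi(v)]}\|\le2$. Applying $\nabla$ to $F_0^{[\phi(v)]}\otimes F_1$ and then convolving with $L$ gives
$$\|J\|\le\|L\|,\qquad\|\nabla J\|\le(\lambda_0+\lambda_1)\|L\|,\qquad\|\nabla^2J\|\le\frac{4|e|^2}{\delta^2}\|L\|.$$
For the last bound, split the Gaussian factor of $F_0\otimes F_1$ into two Gaussians of covariance $\frac12\delta^2I$, and apply one $\nabla$ to each.

Now integrate Lemma 10 over the orbits, using $1/n\le|e|/\zeta$ and $n-1\le\zeta/|e|$. The pair contributes at most

- $\frac12(\lambda_0+\lambda_1)\|L\|$ to the probability of a correction,
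- $|e|\,\|L\|/\zeta$ to $\mathbb E(|j|-1)_+$, and
- $4\zeta|e|\,\|L\|/\delta^2$ to the probability of a correction with the wrong residue.

The variables $(X,V,U)$ determine $e$, $n$ and the old label $\kappa$. If the residue is right, the new label is $\kappa'=n(\lfloor\kappa/n\rfloor+j)+\lfloor n\omega\rfloor$, and $S=X+\phi(V)+(\kappa'-\kappa)e$. This is the function in (c).

*Summing over pairs.* For a symmetric function $\lambda(u,v)\ge0$, write $\langle\lambda^2\rangle:=\sum_{u,v}f(u)p(v)\lambda(u,v)^2$, and abbreviate $D=D(f,p)$. We have
$$\|L\|\le\alpha\lambda_2+|\alpha-\beta|,\qquad|\alpha-\beta|\lambda\le\tfrac12(\sqrt\alpha-\sqrt\beta)^2+(\alpha+\beta)\lambda^2,$$
$$\sum_{u>v}(\sqrt\alpha-\sqrt\beta)^2=1-\Big(\sum_y\sqrt{f(y)p(y)}\Big)^2\le D.$$
Hence
$$\sum_{u>v}\lambda\|L\|\le\tfrac32\langle\lambda^2\rangle+\tfrac12\langle\lambda_2^2\rangle+\tfrac12D.\tag{4}$$

Since $\Delta_i=\sum_yf(y)\,\mathrm{KL}(F_i^{[\phi(y)]}\,\|\,F_i\oplus f)$, Pinsker's inequality and the triangle inequality give $\sum_{u,v}f(u)f(v)\lambda_i^2\le8\Delta_i$. Using $p\le2f+2(\sqrt p-\sqrt f)^2$ and $\lambda_i\le2$, we obtain
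$$\langle\lambda_i^2\rangle\le16\Delta_i+8D.$$
Now (4) with $\lambda=\lambda_0$ and $\lambda=\lambda_1$ gives (a). With $\lambda=|e|$ it gives $\sum_{u>v}|e|\,\|L\|\le\Lambda$, and so (b) and (c). ■

### A.3 Diluting rewards with a forecast

**Lemma 12** *Let $\mathbb P$ be the law of the history under $\pi$ and $\mu\in\mathcal M^*$, up to a finite time. Let $\mathbb P'$ be the law when the reward kernel is replaced by $\mu'_t=(1-\rho)\mu_t+\rho p_t$, where $0<\rho\le\frac12$ and $p_t$ may depend on everything before $r_t$. If $K\ge1$ and $\mathbb E'\sum_t\mathrm{KL}(\mu'_t\|p_t)\le K$, then $\frac12\|\mathbb P-\mathbb P'\|\le52\rho K$.*

**Proof** Put $s=\rho/(1-\rho)\le1$ and $Y_t=1-p_t(r_t)/\mu'_t(r_t)\le1$. Under $\mathbb P'$ the $Y_t$ are martingale differences, and
$$\frac{d\mathbb P}{d\mathbb P'}=\prod_t(1+sY_t).$$

Let $\psi(y)=\min(y^2,|y|)$. For $y<1$ we have $-\ln(1-y)-y\ge\psi(y)/4$. The conditional mean of $-\ln(1-Y_t)-Y_t$ is $\mathrm{KL}(\mu'_t\|p_t)$, so $\mathbb E'\sum_t\psi(Y_t)\le4K$.

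Split each $Y_t$ according to whether $|Y_t|\le1$, and centre both parts conditionally. Bounding the first martingale in $L^2$ and the second in $L^1$ gives $\mathbb E'|\sum_tY_t|\le2\sqrt K+8K\le10K$.

Finally,
$$\Big(1-\prod_t(1+sY_t)\Big)_+\le s\Big|\sum_tY_t\Big|+4\sum_t\psi(sY_t).$$
Indeed, if some $sY_t<-\frac12$ then the right side is at least 1. Otherwise, use $\ln(1+y)\ge y-y^2$ on $[-\frac12,1]$. The left side has mean $\frac12\|\mathbb P-\mathbb P'\|$. As $\psi(sy)\le s\psi(y)$, the right side has mean at most $26sK\le52\rho K$. ■

### A.4 The emulator

A *design* consists of numbers $\eta\in(0,\frac18]$ and $\eta'\in\{0,\eta\}$, together with a rule that computes from $(x_t,y_{<t})$ a map $\phi_t:\mathcal R\to\mathbb R^d$ and distributions $p_t,q_t$ with the same support. For a reward kernel $\nu$, put
$$\nu^\circ_t:=(1-\eta')\nu_t+\eta'p_t,\qquad\nu'_t:=(1-3\eta)\nu^\circ_t+3\eta\,p_t.$$
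Thus $\nu'_t=(1-\rho)\nu_t+\rho p_t$ with $0<\rho\le4\eta$. Given $\mu$ and $\pi$, let $\mathbb P'$ be the law of the history $(a_to_ty_t)_t$ in which $y_t$ is drawn from $\mu'_t$.

**Proposition 13** *Let $K,W,b\ge1$ and $T\le\infty$, and take a design with $\eta=\varepsilon/(1250K)$. Suppose that for each $\mu\in\mathcal M\subseteq\mathcal M^*$ there is a $\theta$ with $|\theta|\le b$ such that, for every $\pi$,*

*(i) $\mathbb P'(\mu^\circ_t\ne q_t^\theta\text{ for some }t\le T)\le\varepsilon/6$,*

*(ii) $\mathbb E'\sum_{t\le T}\mathrm{KL}(\mu'_t\|p_t)\le K$,*

*(iii) $\mathbb E'\sum_{t\le T}\sum_y(\mu^\circ_t(y)+p_t(y))|\phi_t(y)|^2\le W$.*

*Then there is an emulator that is $\varepsilon$-accurate for $\mathcal M$ up to time $T$. It uses $O\big(\frac{dK}\varepsilon\ln\frac{bW}\varepsilon\big)$ notes in expectation, each of $O\big(\ln\frac{dKWb|\mathcal R|}\varepsilon\big)$ bits.*

**Proof** Put $\varepsilon_0=\varepsilon/6$, $\delta=\varepsilon_0/b$ and
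$$C_*=\frac{3d}{2\eta}\ln\Big(1+\frac W{d\delta^2}\Big)+16K,\qquad\Lambda_*=8C_*+3W,$$
$$\zeta=\frac{\varepsilon_0\delta^2}{4\Lambda_*},\qquad j_*=1+\frac{\Lambda_*}{\zeta\varepsilon_0}.$$

*Construction.* Both sides keep densities $g_0,g_1,g_2$, each initially $\mathcal N(0,\delta^2I)$. The agent's store starts as $X\sim g_0$, and the annotator's store starts independently as $Z\sim g_1*g_2$. All random choices come from the seed, so the annotator can follow the agent's computation.

At step $t$ the annotator forms an input $U_t$, which is $r_t$ with probability $1-\eta'$ and otherwise a sample from $p_t$. An independent shared coin $i_t$ takes each of the values $0,1,2$ with probability $\eta$, and is otherwise $\ast$.

- If $i_t\in\{1,2\}$, set $Z\leftarrow Z+\phi_t(U_t)$ and $g_{i_t}\leftarrow g_{i_t}\oplus q_t$. Draw $y_t\sim p_t$ independently.
- Otherwise draw shared variables $V_t\sim p_t$ and $\omega_t$. The annotator applies Lemma 11 to obtain $(S,Z')$ and sets $Z\leftarrow Z'$. If there is a correction, it writes the note $(U_t,j)$. The agent computes $S$ and continues as follows.
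  - If $i_t=0$, set $X\leftarrow S$ and $g_0\leftarrow g_0\oplus q_t$. Draw $y_t\sim p_t$ independently.
  - If $i_t=\ast$, draw $y_t=y$ with probability proportional to $q_t(y)\,g_0(S-\phi_t(y))$, and set $X\leftarrow S-\phi_t(y_t)$.

The annotator falls permanently silent if a correction has the wrong residue, has $|j|>j_*$, or would take the number of notes above $17C_*/\varepsilon_0$. It also does so if $U_t$ is outside the support of $q_t$. Every note therefore fits in $\lceil\log_2(|\mathcal R|(2j_*+1))\rceil$ bits, as claimed.

*The ideal run.* Fix $\mu$ and $\pi$. It is enough to prove the bounds for each finite $T$, with the parameters above held fixed. Let $\tau$ be the first $t\le T$ with $\mu_t^\circ\ne q_t^\theta$, or $T+1$ if there is none.

The *ideal run* differs from the real one in two ways. It starts from $X\sim g_0^\theta$ and $Z\sim g_1^\theta*g_2^\theta$, and every correction is delivered exactly. By Pinsker's inequality, the two initial laws are within total variation $\delta|\theta|\le\varepsilon_0$.

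Let $\mathcal G_t$ be generated by $x_t$, $y_{<t}$ and $i_{<t}$. It does not include the notes. We claim that in the ideal run the following holds at the start of each step $t<\tau$:
$$\text{given }\mathcal G_t,\quad X\sim g_0^\theta\ \text{ and }\ Z\sim g_1^\theta*g_2^\theta\ \text{ are independent.}\tag{5}$$

This holds initially, so assume it at step $t<\tau$. Since $\mu\in\mathcal M^*$, the input $U_t$ is conditionally independent of $(X,Z)$ and has law $f_t:=\mu_t^\circ=q_t^\theta$.

If $i_t\in\{1,2\}$, then (5) is preserved because tilting commutes with convolution. Otherwise Lemma 11 gives independent $S\sim(g_0\oplus q_t)^\theta$ and $Z'\sim g_1^\theta*g_2^\theta$, which settles the case $i_t=0$. If $i_t=\ast$, the joint density of $(S,y_t)$ is
$$(g_0\oplus q_t)^\theta(s)\,\frac{q_t(y)\,g_0(s-\phi_t(y))}{(g_0\oplus q_t)(s)}=f_t(y)\,g_0^\theta(s-\phi_t(y)).$$
So $y_t\sim f_t$, and the new $X\sim g_0^\theta$ is independent of it. The next action and observation depend only on the emulated history and fresh randomness. This proves (5).

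The same calculation shows that for $t<\tau$, given $\mathcal G_t$, the reward $y_t$ has law $(1-3\eta)f_t+3\eta p_t=\mu_t'$. Hence the ideal emulated history follows $\mathbb P'$ until $\tau$.

*Counting corrections.* Let $\Delta_{i,t}$, $C_t$ and $\Lambda_t$ be the quantities of Section A.2 at step $t$. They and the event $\{t<\tau\}$ are $\mathcal G_t$-measurable. For $t<\tau$, the entropy $\mathsf h(g_i^\theta)$ increases by $\Delta_{i,t}$ if $i_t=i$, and is otherwise unchanged.

At time $\tau$, the density $g_i^\theta$ is the convolution of a Gaussian with the laws of $\phi_t(U)$, $U\sim f_t$, over the steps $t<\tau$ with $i_t=i$. Its covariance therefore has trace at most
$$d\delta^2+\sum_{t<\tau}\sum_yf_t(y)|\phi_t(y)|^2.$$
The coin $i_t$ is independent of $\mathcal G_t$. So the maximum entropy bound, Jensen's inequality and (iii) give
$$\eta\,\mathbb E\sum_{t<\tau}\Delta_{i,t}=\mathbb E\sum_{t<\tau}\Delta_{i,t}\mathbf 1\{i_t=i\}\le\frac d2\ln\Big(1+\frac W{d\delta^2}\Big).\tag{6}$$

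Next, $|\mu'_t-p_t|\ge\frac12|f_t-p_t|$ and $\sqrt{\mu'_t}+\sqrt{p_t}\le2(\sqrt{f_t}+\sqrt{p_t})$ pointwise. Hence
$$D(f_t,p_t)\le16\,D(\mu'_t,p_t)\le16\,\mathrm{KL}(\mu'_t\|p_t).$$
Together with (6), (ii) and (iii), this gives $\mathbb E\sum_{t<\tau}C_t\le C_*$ and $\mathbb E\sum_{t<\tau}\Lambda_t\le\Lambda_*$.

By Lemma 11, the ideal run makes at most $17C_*$ corrections before $\tau$ in expectation. By the same lemma and Markov's inequality, each of the following occurs before $\tau$ with probability at most $\varepsilon_0$: a wrong residue, a value $|j|>j_*$, or more than $17C_*/\varepsilon_0$ corrections.

*The real run.* Couple the initial stores maximally and use the same later randomness in both runs. The real emulated history then agrees with a sample from $\mathbb P'$ unless the initial stores differ, or $\tau\le T$, or one of those three events occurs. This has probability at most $5\varepsilon_0$. By Lemma 12, $\mathbb P'$ is within $208\eta K\le\varepsilon_0$ of the true law. So the emulator is $\varepsilon$-accurate.

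If the initial stores agree and $\tau>T$, the real run writes no more notes than the ideal run makes corrections. In every case it writes at most $17C_*/\varepsilon_0$ notes. The expected number is thus at most $17C_*+2\varepsilon_0\cdot17C_*/\varepsilon_0=51C_*$. ■

### A.5 Proof of Theorem 6

**Proof** Index the coordinates of $\mathbb R^N$ by the reward kernels $\nu$, repeating a kernel if there are fewer than $N$. Take $d=N$, $b=1$, $K=1+\ln N$, $\eta'=\eta=\varepsilon/(1250K)$ and $\underline w=\varepsilon/(6N)$. Starting from uniform weights $w_1$, define
$$p_t=q_t=\sum_\nu w_t(\nu)\nu_t,\qquad w_{t+1}(\nu)=w_t(\nu)\frac{\nu'_t(y_t)}{p_t(y_t)},$$
$$\phi_t(y)_\nu=\mathbf 1\{w_t(\nu)\ge\underline w\}\ln\frac{\nu^\circ_t(y)}{p_t(y)},$$
with $\phi_t=0$ outside the support of $p_t$. The weights remain positive. They sum to one because $\sum_\nu w_t(\nu)\nu'_t=p_t$. For $\mu\in\mathcal M$, let $\theta$ be the unit vector of its kernel. We check the three hypotheses of Proposition 13.

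(i) If $w_t(\mu)\ge\underline w$, then $q_t^\theta=\mu_t^\circ$. Under $\mathbb P'$, the process $1/w_t(\mu)$ is a nonnegative martingale starting at $N$. By the maximal inequality, it ever exceeds $1/\underline w$ with probability at most $N\underline w=\varepsilon/6$.

(ii) For every finite $T$,
$$\prod_{t\le T}\frac{\mu'_t(y_t)}{p_t(y_t)}=Nw_{T+1}(\mu)\le N.\tag{7}$$
Take logarithms and expectations under $\mathbb P'$.

(iii) Let $v_t(y)$ be the vector $w_{t+1}-w_t$ that results if $y_t=y$. We have $\nu_t^\circ/p_t\ge\eta$, and $|\ln u|\le|u-1|/\eta$ for $u\ge\eta$. Also $|\nu_t^\circ-p_t|\le2|\nu'_t-p_t|$. Therefore
$$|\phi_t(y)|\le\frac{2\,|v_t(y)|}{\eta\,\underline w}.$$

Let $\mathbb Q$ be the law with the same policy and observation kernel as $\mathbb P'$, but with $y_t\sim p_t$. Under $\mathbb Q$ the weights form a martingale in the simplex, so
$$\mathbb E_{\mathbb Q}\sum_t|v_t(y_t)|^2=\mathbb E_{\mathbb Q}\sum_t\sum_yp_t(y)|v_t(y)|^2\le1.$$
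By (7), $\mathbb P'\le N\mathbb Q$, so both sums have expectation at most $N$ under $\mathbb P'$. Since $\mu_t^\circ\le2\mu_t'$, hypothesis (iii) holds with $W=12N/(\eta\underline w)^2$.

None of these bounds depends on $T$, and $\ln W=O(\ln(N/\varepsilon))$. Proposition 13 with $T=\infty$ completes the proof. ■

### A.6 Proof of Theorem 9

**Proof** Take $q_t=q(\cdot\mid x_t)$, $\phi_t=\phi(x_t,\cdot)$, $K=2+d\ln(1+2bT)$, $\eta=\varepsilon/(1250K)$ and $\eta'=0$. Then $\mu_t^\circ=q_t^\theta$ always, so (i) holds. Hypothesis (iii) holds with $W=2T$.

Choose a $1/T$-net of the ball $|\theta|\le b$ with at most $(1+2bT)^d$ points. Define $w_t$ and $p_t$ as in Section A.5, using the kernels of the net points. If $\nu$ is the kernel of the net point nearest to $\theta$, then $\mu_t\le\mathrm e^{2/T}\nu_t$, and so $\mu'_t\le\mathrm e^{2/T}\nu'_t$. Applying (7) to $\nu$ gives
$$\prod_{t\le T}\frac{\mu'_t(y_t)}{p_t(y_t)}\le\mathrm e^2(1+2bT)^d,$$
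which proves (ii). The result follows from Proposition 13. ■
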